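# LOCAL MINIMALITY OF A LIPSCHITZ EXTREMAL WITHOUT THE STRENGTHENED LEGENDRE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeidan's sufficiency theorem for Lipschitz extremals requires the Legendre matrix to be uniformly positive definite. We extend it to semidefinite matrices whose rank varies measurably in time. We assume a bounded Hessian near the extremal and a one-sided bound on the Taylor remainder. Both hold under Zeidan's hypotheses, and the second holds whenever the Lagrangian is convex in the velocity with a uniformly Lipschitz Hessian. Weak minimality with weighted quadratic growth is then equivalent to three conditions: the Euler equation, $L^2$-coercivity of the second variation, and growth on short subarcs. Under a strict Weierstrass condition the minimum is strong. At a smooth convex degeneracy of corank one and finite order, we reduce the short-arc condition to a single inequality involving a nonlinear Hardy constant. A strictly convex polynomial example shows that the second variation does not detect this inequality.

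## 1. Introduction

Let $L:[a,b]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ be Lebesgue$\times$Borel measurable. We consider the problem

$$(P)\qquad \text{minimize } J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$

among absolutely continuous functions (*arcs*) with prescribed endpoints. Throughout, $\tilde x$ is a Lipschitz feasible arc, and a tilde denotes evaluation at $(t,\tilde x(t),\dot{\tilde x}(t))$.

Let $V$ be the space of Lipschitz arcs vanishing at $a$ and $b$, with norm $\|h\|_V=\operatorname{ess\,sup}|(h,\dot h)|$. We call $\tilde x$ a *weak local minimum* if $J(\tilde x+h)\ge J(\tilde x)$ for all small $h\in V$. It is a *strong local minimum* if this holds for all arcs $h$ with zero endpoints and $\|h\|_\infty$ small. The minimum is *strict* if equality forces $h=0$.

Our standing assumption is the following.

$(H)$ There are $\varepsilon_0,K>0$ such that, for a.e. $t$, the function $L(t,\cdot,\cdot)$ is $C^2$ with Hessian bounded by $K$ on the ball of radius $\varepsilon_0$ about $(\tilde x(t),\dot{\tilde x}(t))$. The functions $\tilde L,\tilde L_x,\tilde L_u$ are integrable.

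We decrease $\varepsilon_0$ and increase $K$ when convenient. Put $P=\tilde L_{uu}$, $B=\tilde L_{ux}$ and $R=\tilde L_{xx}$. The second variation is

$$Q(h)=\int_a^b q(t,h,\dot h)\,dt,\qquad q(t,x,u)=\tfrac12Pu\cdot u+Bx\cdot u+\tfrac12Rx\cdot x .$$

### 1.1. Conditions for a weak local minimum

The necessary conditions of Euler and Legendre are

$$(E)\quad \tilde L_u(t)=\int_a^t\tilde L_x\,ds+\text{const}\ \text{ a.e.},\qquad\qquad (L)\quad P(t)\ge0\ \text{ a.e.}$$

Jacobi's theory rests on the strengthened Legendre condition

$$(L)'\qquad P(t)\ge\delta I\ \text{ a.e., for some }\delta>0 .$$

A point $c>a$ is *conjugate* to $a$ if the system

$$\dot\eta=P^{-1}(\xi-B\eta),\qquad \dot\xi=B^T\dot\eta+R\eta \tag{1.1}$$

has a nontrivial solution with $\eta(a)=\eta(c)=0$. This definition makes sense as soon as $P^{-1}$ is integrable. Condition $(J)'$ says that $(a,b]$ contains no conjugate point. The sufficiency of $(E)$, $(L)'$ and $(J)'$ for Lipschitz candidates, under a uniform continuity assumption, is due to Zeidan and Zezza [18].

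### 1.2. Conditions for a strong local minimum

Let $E(t,y,v,u)=L(t,y,u)-L(t,y,v)-L_u(t,y,v)\cdot(u-v)$. The strengthened Weierstrass condition is

$(W)'$ There is $\varepsilon>0$ such that $E(t,y,v,u)\ge0$ for a.e. $t$ and all $u$, whenever $|y-\tilde x(t)|<\varepsilon$ and $|v-\dot{\tilde x}(t)|<\varepsilon$.

Zeidan [17] works under a regularity hypothesis $(H_2)$. It implies $(H)$, together with

$(U)$ The Hessian of $L(t,\cdot,\cdot)$ is continuous at $(\tilde x(t),\dot{\tilde x}(t))$, uniformly in $t$.

By the Hamilton–Jacobi method used in [6], she proved the following.

**Theorem 1** ([17, Theorem 3]). *Under $(H_2)$, conditions $(E)$, $(L)'$ and $(J)'$ make $\tilde x$ a strict weak local minimum. Together with $(W)'$ they make it a strict strong local minimum.*

Later work treats constraints, corners, other boundary conditions and quadratic growth [13], [4], [16], [1]. When specialized to $(P)$, these results keep a strengthened Legendre condition, at least on each arc between corners.

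Without $(L)'$ less is known. The theory of singular extremals [9], [7], [2] covers problems that are affine in all the controls or in a fixed group of them. Degenerate Legendre coefficients have been studied for *quadratic* functionals [14], [3], and recently for abnormal curves in sub-Riemannian geometry [19]. The sufficient conditions of [12] allow degeneracy, but take a pointwise nonlinear Hamilton–Jacobi inequality as their hypothesis. We know of no necessary and sufficient Jacobi-type criterion for the nonlinear problem $(P)$ when the rank of $P(t)$ varies.

This paper gives such a criterion for minima with quadratic growth. Theorem 2 replaces $(L)'$ by a condition that is necessary, and it contains Theorem 1. Theorems 3 and 4 evaluate the new condition.

The proof splits a variation into a part governed by $Q$ and a remainder that vanishes at the nodes of a fine partition. This plan is in the spirit of Persson's description of the essential spectrum [15], the Brezis–Lieb lemma [5], and the decompositions in [10]. Two points are specific to our setting. The nodes are adapted to the given sequence of variations, so that no regularity in $t$ is needed. The interaction of the two parts is controlled by Glaeser's inequality [8] in place of ellipticity.

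## 2. Statement of the main result

For $z=(x,u)$ define

$$\begin{aligned}
\ell(t,z)&=L(t,\tilde x(t)+x,\dot{\tilde x}(t)+u)-\tilde L(t)-\tilde L_x(t)\cdot x-\tilde L_u(t)\cdot u,\\
e(t,z)&=\ell(t,x,u)-\ell(t,x,0)-\ell_u(t,x,0)\cdot u,\\
\rho(t,z)&=\ell(t,z)-q(t,z),\qquad\qquad g(t,z)=|x|^2+P(t)u\cdot u .
\end{aligned}$$

Thus $e$ is the excess function with base velocity $\dot{\tilde x}(t)$, and $\rho$ is the Taylor remainder. We abbreviate $\ell(t,h(t),\dot h(t))$ to $\ell[h]$, and likewise for other integrands. Set

$$I(h)=\int_a^b\ell[h]\,dt,\qquad \gamma(h)=\int_a^b g[h]\,dt .$$

Under $(E)$ we have $I(h)=J(\tilde x+h)-J(\tilde x)$ for arcs $h$ with zero endpoints. Under $(L)'$, the form $\gamma$ is equivalent to the squared $H^1$ norm.

We impose a one-sided bound on the remainder.

$(T)$ For a.e. $t$, one has $\rho(t,z)\ge-Kg(t,z)$ when $|z|<\varepsilon_0$. Moreover, for each $\varepsilon>0$, one has $\rho(t,z)\ge-\varepsilon g(t,z)$ on a neighborhood of $z=0$ *which may depend on $t$*.

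By Taylor's theorem, $(T)$ follows from $(H)$ and $(L)'$. By Lemma 3 of the Appendix it also follows, with no restriction on the rank of $P$, from

$(H_c)$ Hypothesis $(H)$ holds and, on the balls occurring there, $L$ is convex in $u$ and its Hessian is $K$-Lipschitz in $(x,u)$.

The convexity required here is a consequence of $(W)'$.

The conditions that take the place of $(L)'$, $(J)'$ and $(W)'$ are as follows.

$(L)^*_\tau$ There are $c,\delta>0$ such that $I(h)\ge c\gamma(h)$ for all $h\in V$ supported in $[\tau-\delta,\tau+\delta]$ with $\|h\|_V\le\delta$. We write $(L)^*$ if this holds for every $\tau\in[a,b]$.

$(J)^*$ There is $c>0$ such that $Q(h)\ge c\|h\|_2^2$ for all $h\in V$.

$(W)^*$ For every $s>0$ there are $m,\delta>0$ such that $e(t,x,u)\ge m|u|$ for a.e. $t$, whenever $|x|\le\delta$ and $|u|\ge s$.

**Theorem 2.** *Assume $(H)$, $(L)$ and $(T)$. The following are equivalent.*

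*(a) Conditions $(E)$, $(L)^*$ and $(J)^*$ hold.*

*(b) There are $c,\delta>0$ such that $J(\tilde x+h)-J(\tilde x)\ge c\gamma(h)$ for all $h\in V$ with $\|h\|_V\le\delta$.*

*If $(W)^*$ holds, they are also equivalent to:*

*(c) There are $c,\delta>0$ such that every arc $h$ with zero endpoints and $\|h\|_\infty\le\delta$ satisfies*

$$J(\tilde x+h)-J(\tilde x)\ge c\,\Gamma(h),\qquad \Gamma(h):=\int_a^b\big(|h|^2+\min\{P\dot h\cdot\dot h,\,|\dot h|\}\big)\,dt .$$

In particular, (b) gives a strict weak local minimum and (c) a strict strong one.

In general $(L)^*$ is a local condition but not a pointwise one. We now evaluate it in two cases. The first uses the following bound.

$(D)$ For some $\theta>0$, a.e. $t$ and $|z|<\varepsilon_0$,
$$\rho(t,z)+\tfrac12Pu\cdot u\ge\theta Pu\cdot u-K|x|^2 .$$

**Theorem 3.** *Assume $(H)$ and $(D)$. Suppose that $P>0$ a.e. and that $P^{-1}$ is integrable. Then $(T)$ and $(L)^*$ hold, and $(J)^*$ is equivalent to $(J)'$. Hence $(E)$ and $(J)'$ are necessary and sufficient for (b), and also for (c) if $(W)^*$ holds.*

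**Remarks.** By Lemma 5, the hypotheses of Theorem 1 imply $(D)$, and with $(W)'$ they imply $(W)^*$. So Theorem 1 is a special case of Theorem 3.

The same lemma shows that $(H)$, $(L)$, $(T)$, $(D)$ and $(W)^*$ hold along every Lipschitz arc under the assumption

$(A)$ For some open interval $\Omega\supset[a,b]$, the function $L$ is real-analytic on $\Omega\times\mathbb R^{2n}$ and strictly convex in $u$.

Strict convexity allows $L_{uu}$ to vanish, as it does for $u^4$.

If the data are smooth and $P\geq 0$ is singular at $\tau$, then $P^{-1}$ cannot be integrable near $\tau$. For this second case we assume:

$(S_\tau)$ On a full neighborhood of $(\tau,0,0)$ in $\mathbb R^{1+2n}$, the function $\ell$ is $C^\infty$ and convex in $u$. The kernel of $P(\tau)$ is a line, and the restriction of $\ell(\tau,0,\cdot)$ to this line vanishes to finite order at $0$.

At an endpoint this refers to an extension of $\ell$.

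Near $\tau$, let $p(t)$ be the least eigenvalue of $P(t)$, and let $\nu(t)$ be a smooth unit eigenvector for it. Let $P^\dagger$ be the inverse of $P$ on $\nu^\perp$, and put

$$\psi=(B-B^T)\nu,\qquad G=(R-\dot B)\nu\cdot\nu-\psi\cdot\dot\nu-P^\dagger\psi\cdot\psi .$$

For $n=1$ this is $G=\tilde L_{xx}-\frac{d}{dt}\tilde L_{xu}$.

Put $f(t,s)=\ell(\tau+t,0,s\nu(\tau+t))$. By convexity, $f(0,\cdot)$ vanishes to an even order $2j+2\ge4$. Define

$$F(t,s)=\alpha t^2s^2+\beta ts^{j+2}+\kappa s^{2j+2},$$

where $\alpha,\beta,\kappa$ are the coefficients of these monomials in the Taylor series of $f$ at $(0,0)$. Thus $\alpha=\ddot p(\tau)/4$ and $\kappa>0$. The *Hardy constant* at $\tau$ is

$$\mu(\tau)=\inf_Z\frac{\int_{\mathbb R}F(t,\dot Z)\,dt}{\int_{\mathbb R}Z^2\,dt}. \tag{2.1}$$

Here $Z\ne0$ ranges over the compactly supported scalar Lipschitz functions. If $\tau=a$ we require $Z=0$ on $(-\infty,0]$, and if $\tau=b$ we require $Z=0$ on $[0,\infty)$.

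**Theorem 4.** *Under $(S_\tau)$, condition $(L)^*_\tau$ holds if and only if*

$$G(\tau)+2\mu(\tau)>0. \tag{2.2}$$

*Moreover $\frac14\big(\alpha-\frac{\beta^2}{4\kappa}\big)\le\mu(\tau)\le\frac\alpha4$, and $\mu(\tau)=0$ if $\alpha=0$.*

**Corollary.** *Assume $(A)$. Let $\tilde x$ be a $C^\infty$ solution of $(E)$ with $\dim\ker P(t)\le1$ for all $t$; the last condition is automatic if $n=1$. Then each of (b) and (c) holds if and only if $(J)^*$ holds and (2.2) is satisfied at every zero of $\det P$.*

The second variation only sees the linear Hardy constant $\alpha/4$. Example 1 shows that $\mu(\tau)$ can be strictly smaller. Examples 2 and 3 show that $(T)$ cannot be omitted from Theorem 2, and that $(W)^*$ cannot be replaced there by $(W)'$.

## 3. Proof of the results

The letters $c$ and $C$ denote positive constants. Lemmas 2–5 are proved in the Appendix.

### 3.1. The weak minimum

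The following lemma separates the two parts of a variation.

**Lemma 1.** *Assume $(H)$, $(L)$ and $(T)$. Let $h_k\to0$ in $V$ and $0<r_k\to0$, with*

$$\gamma(h_k)+\int_a^b(\rho+Kg)[h_k]\,dt\le Cr_k^2 .$$

*If $(\phi_k)$ is bounded in $V$, then*

$$\int_a^b\big|\rho[h_k-r_k\phi_k]-\rho[h_k]\big|\,dt=o(r_k^2).$$

*Proof.* Fix $M\ge1$ and put $s_k=\|h_k\|_V+Mr_k\|\phi_k\|_V$, so that $s_k\to0$. For large $k$, let $\omega_k(t)$ be the least nonnegative number such that

$$f_k(t,z):=\rho(t,z)+\omega_k(t)g(t,z)\ge0\qquad\text{for }|z|\le s_k .$$

Let $\kappa_k(t)$ be the supremum of $|\nabla_z^2f_k(t,z)|$ over the same ball. Both functions are measurable, since they can be computed on a countable dense set of points $z$.

By $(T)$, we have $\omega_k\le K$ and $\omega_k\to0$ a.e. Since $\nabla_z^2\rho(t,0)=0$, hypothesis $(H)$ shows that the $\kappa_k$ are uniformly bounded and tend to $0$ a.e.

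Apply Lemma 2 to $f_k(t,\cdot)$ and to $g(t,\cdot)$, at the point $(h_k,\dot h_k)$ with increment $-r_k(\phi_k,\dot\phi_k)$. As $\rho=f_k-\omega_kg$, we obtain

$$\big|\rho[h_k-r_k\phi_k]-\rho[h_k]\big|\le\frac1M(\rho+2Kg)[h_k]+CM(\kappa_k+\omega_k)r_k^2 .$$

Integrate and divide by $r_k^2$. By dominated convergence the upper limit is at most $C/M$, and $M$ is arbitrary. ∎

*Proof that (b) implies (a).* Apply (b) to $sh$ and let $s\to0$. The first variation vanishes on $V$, so $(E)$ holds by the du Bois-Reymond lemma. Hence (b) reads $I(h)\ge c\gamma(h)$, which contains $(L)^*$. Dominated convergence gives $s^{-2}I(sh)\to Q(h)$, and $(J)^*$ follows.

*Proof that (a) implies (b).* Suppose that (b) fails. Then there are nonzero $h_k\to0$ in $V$ with

$$I(h_k)\le r_k^2/k,\qquad r_k^2:=\gamma(h_k).$$

Put $\eta_k=h_k/r_k$. We have

$$Q(h_k)+\int_a^b(\rho+Kg)[h_k]\,dt=I(h_k)+Kr_k^2\le(K+1)r_k^2,$$

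and both terms on the left are nonnegative for large $k$. Thus $Q(\eta_k)$ is bounded and Lemma 1 applies. Passing to a subsequence, assume that $\|\eta_k\|_2\to d\in[0,1]$.

*Step 1: variations vanishing on a partition.* By compactness of $[a,b]$, the constants in $(L)^*$ can be chosen so that its inequality holds whenever $\|h\|_V\le\delta$ and $h$ is supported in any interval of length at most $\delta$. Both $I$ and $\gamma$ are additive over intervals. Therefore

$$I(\zeta)\ge c\gamma(\zeta) \tag{3.1}$$

whenever $\|\zeta\|_V\le\delta$ and $\zeta$ vanishes at the nodes of a partition of mesh at most $\delta$. We take $c$ small enough to serve in $(J)^*$ as well.

*Step 2: choice of the nodes.* Divide $(a,b)$ into $N$ equal open intervals $\Delta_i$ of length at most $\delta/2$. By Fatou's lemma, the mean value of

$$\liminf_{k\to\infty}\sum_{i=1}^N|\eta_k(t_i)|^2$$

over $(t_1,\dots,t_N)\in\Delta_1\times\dots\times\Delta_N$ is at most $Nd^2/(b-a)$. So we can fix $t_i\in\Delta_i$ and pass to a subsequence such that $\eta_k(t_i)\to y_i\in\mathbb R^n$ for each $i$, with all $y_i=0$ if $d=0$. Together with $a$ and $b$, these points form a partition of mesh at most $\delta$.

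*Step 3: splitting.* Let $\phi\in V$ satisfy $\phi(t_i)=y_i$ for all $i$. By adding piecewise affine functions we obtain $\phi_k\to\phi$ in $V$ with $\phi_k(t_i)=\eta_k(t_i)$. Then (3.1) applies to $\zeta_k=h_k-r_k\phi_k$ for large $k$. By Lemma 1,

$$\frac{I(h_k)}{r_k^2}=\frac{I(\zeta_k)}{r_k^2}+Q(\eta_k)-Q(\eta_k-\phi_k)+o(1).$$

The forms $Q$ and $\gamma$ are nonnegative, are bounded along $(\eta_k)$, and tend to $0$ along $(\phi_k-\phi)$. So, after using (3.1), the Cauchy–Schwarz inequality allows us to replace $\phi_k$ by $\phi$. Writing $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$, we get

$$\limsup_{k\to\infty}\big[c\gamma(\eta_k-\phi)+Q(\phi)+2Q(\eta_k-\phi,\phi)\big]\le0. \tag{3.2}$$

*Step 4: contradiction.* If $d=0$, take $\phi=0$. Since $\gamma(\eta_k)=1$, inequality (3.2) gives $c\le0$, which is false.

Suppose that $d>0$. Let $X$ be the Hilbert space obtained by completing $V$ in the norm $Q^{1/2}$. Along a further subsequence, $\eta_k\rightharpoonup\eta$ in $X$. By Mazur's lemma there are finite convex combinations $\phi^m$ of $\{\eta_k:k\ge m\}$ that converge to $\eta$ in $X$. They satisfy $\phi^m(t_i)\to y_i$. After a piecewise affine correction tending to $0$ in $V$, we may assume that $\phi^m(t_i)=y_i$.

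By $(J)^*$,

$$c\gamma(\eta_k-\phi^m)+Q(\phi^m)\ge c\|\eta_k-\phi^m\|_2^2+c\|\phi^m\|_2^2\ge\tfrac c2\|\eta_k\|_2^2 .$$

Thus (3.2) yields $\frac c2d^2+2Q(\eta-\phi^m,\phi^m)\le0$. Letting $m\to\infty$ gives $d=0$, a contradiction. ∎

### 3.2. The strong minimum

Since $P\dot h\cdot\dot h\le|\dot h|$ when $|\dot h|\le1/K$, statement (c) implies (b). For the converse we separate small and large velocities, as in [13] and [4].

Assume (b), and hence $(E)$, together with $(W)^*$. By $(H)$, for $|x|<\varepsilon_0$ and all $u$,

$$\ell\ge e-K|x|(|x|+|u|).$$

So for each $s\in(0,\varepsilon_0/2]$ there are $m_s>0$ and $\delta_s\in(0,s]$ such that

$$\ell(t,x,u)\ge m_s|u|\qquad(|x|\le\delta_s,\ |u|\ge s). \tag{3.3}$$

Condition $(W)^*$ also gives $\ell(t,0,u)\ge0$. Hence $\ell(t,x,u)\ge-K\varepsilon_0|x|$ for $|x|\le\delta_s$ and $|u|<s$. Thus, if $\|h\|_\infty\le\delta_s$, the integral $I(h)$ is defined in $(-\infty,\infty]$ and

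$$I(h)\ge m_s\big(\|\dot h\|_1-s(b-a)\big)-C\|h\|_\infty. \tag{3.4}$$

If (c) fails, there are arcs $h_k$ with zero endpoints such that $\|h_k\|_\infty\to0$ and $I(h_k)<\Gamma(h_k)/k$. We have $\Gamma(h)\le\|h\|_2^2+\|\dot h\|_1$, and $s$ in (3.4) is arbitrarily small. It follows that $\|\dot h_k\|_1\to0$.

Now let $\delta<\varepsilon_0$ be as in (b), and fix $s=\delta/2$. Put

$$A_k=\{t:|\dot h_k(t)|\ge s\},\qquad v_k=\int_{A_k}|\dot h_k|\,dt,$$

so that $v_k\to0$. Define $\bar h_k\in V$ by

$$\dot{\bar h}_k=\dot h_k\mathbf 1_{[a,b]\setminus A_k}+\frac1{b-a}\int_{A_k}\dot h_k\,dt .$$

Then $\|h_k-\bar h_k\|_\infty\le2v_k$, and $\|\bar h_k\|_V\le\delta$ for large $k$.

Outside $A_k$, the bound $|\nabla_z\ell|\le K|z|$ gives

$$|\ell[h_k]-\ell[\bar h_k]|\le Cv_k(|h_k|+|\dot h_k|+v_k),$$

and the integral of the right side is $o(1)v_k$. On $A_k$, which has measure at most $v_k/s$, the functions $\ell[\bar h_k]$ tend to $0$ uniformly. By (3.3) and (b), for large $k$,

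$$I(h_k)\ge I(\bar h_k)+(m_s-o(1))v_k\ge c\gamma(\bar h_k)+\tfrac12m_sv_k .$$

But $\Gamma(h_k)\le2\gamma(\bar h_k)+Cv_k$. This contradicts the choice of $h_k$, and Theorem 2 is proved. ∎

### 3.3. Proof of Theorem 3

The first part of $(T)$ follows from $(D)$. The second follows from Taylor's theorem, because $P(t)>0$ a.e.

By $(D)$ and Young's inequality,

$$\ell(t,z)\ge\tfrac\theta2Pu\cdot u-C(1+|P^{-1}|)|x|^2\qquad(|z|<\varepsilon_0).$$

Also, every arc satisfies

$$|h(t')-h(t)|^2\le\int_t^{t'}|P^{-1}|\,ds\int_t^{t'}P\dot h\cdot\dot h\,ds. \tag{3.5}$$

For $h$ supported in a short interval, (3.5) lets us absorb the terms in $|h|^2$. This proves $(L)^*_\tau$. The argument uses integrability of $P^{-1}$ only near $\tau$.

The equivalence of $(J)'$ and $(J)^*$ follows Hestenes' method [11]. Let $Y$ be the Hilbert space of arcs with zero endpoints and $\|h\|_Y^2:=\frac12\int P\dot h\cdot\dot h<\infty$. By (3.5), it embeds compactly in $C[a,b]$, and $\|\dot h\|_1\le C\|h\|_Y$. Truncating $\dot h$ and correcting by a constant shows that $V$ is dense in $Y$. The form $Q_0=\|\cdot\|_Y^2-Q$ is weakly sequentially continuous.

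Let $Y_r=\{h\in Y:h=0\text{ on }[r,b]\}$, and let $m(r)$ be the maximum of $Q_0$ on the unit ball of $Y_r$. Then $m$ is nondecreasing and $m(a)=0$. It is right-continuous by weak compactness. It is also left-continuous: as $r'\uparrow r$, any $h\in Y_r$ is the limit of the functions $h-\frac{t-a}{r'-a}h(r')$ on $[a,r']$, extended by zero.

If $m(b)\ge1$, then $m(r)=1$ for some $r\in(a,b]$. A maximizer is then a nonzero minimizer of $Q$ on $Y_r$. It solves (1.1) on $[a,r]$, so $r$ is conjugate to $a$. Hence $(J)'$ implies $m(b)<1$, and $(J)^*$ follows from $Q\ge(1-m(b))\|\cdot\|_Y^2$.

Conversely, let $r$ be a conjugate point. The corresponding $\eta$, extended by zero, is a nonzero element of $Y$ with $Q(\eta)=\frac12[\xi\cdot\eta]_a^r=0$. By density of $V$, condition $(J)^*$ fails. The last assertion of Theorem 3 now follows from Theorem 2. ∎

### 3.4. Proof of Theorem 4

Translate so that $\tau=0$.

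*Step 1: the principal part.* Near the origin,

$$0\le f_{ss}(t,s)=f_{ss}(0,s)+tf_{sst}(0,s)+t^2(2\alpha+o(1)),$$

and $f_{ss}(0,s)=O(s^{2j})$. Taking $t=\pm s^j$ gives $f_{sst}(0,s)=O(|s|^j)$. Integrating twice in $s$, we obtain

$$f(t,s)=F(t,s)+o(t^2s^2+s^{2j+2}). \tag{3.6}$$

In particular $F(t,s)=\lim_{\lambda\downarrow0}\lambda^{-2j-2}f(\lambda^jt,\lambda s)$ is convex in $s$. As a convex polynomial of degree $2j+2$, the function $F(t,\cdot)$ is strictly convex. Therefore $F>0$ for $s\neq0$.

If $\alpha=0$, this forces $\beta=0$. Replacing $Z$ by $\varepsilon Z$ in (2.1) then gives $\mu=0$.

If $\alpha>0$, the weighted homogeneous polynomial $F/s^2$ is positive away from the origin. Hence $F\ge c(t^2s^2+s^{2j+2})$, and $f=(1+o(1))F$.

Hardy's inequality $\int t^2\dot Z^2\ge\frac14\int Z^2$ is sharp on the line and on each half-line. Testing (2.1) with $\varepsilon Z$ gives $\mu\le\alpha/4$. The lower bound for $\mu$ follows from $F\ge(\alpha-\beta^2/(4\kappa))t^2s^2$, where the coefficient is nonnegative because $F\geq0$.

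From now on $h\in V$ is supported in $[-\delta,\delta]$ and $\|h\|_V\le\delta$. In Steps 2–4, the symbol $o(\cdot)$ refers to $\delta\to0$, uniformly in such $h$. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$, and put

$$\sigma=\nu\cdot h,\quad y=\Pi h,\quad w=\Pi\dot h,\qquad N(h)=\int\big(f(t,\dot\sigma)+|w|^2+\sigma^2\big)\,dt .$$

Differentiation gives

$$\dot\sigma=\nu\cdot\dot h+\dot\nu\cdot y,\qquad \dot y=w-\sigma\dot\nu-(\dot\nu\cdot y)\nu. \tag{3.7}$$

Since $\|y\|_2\le2\delta\|\dot y\|_2$, it follows that

$$\|\dot y\|_2^2\le CN,\qquad \|y\|_2^2=o(N). \tag{3.8}$$

*Step 2: the nonlinear terms.* Fix $\varepsilon\in(0,1)$ and define

$$\Phi(t,x,u)=\rho(t,x,u)+\tfrac12p(t)(\nu\cdot u)^2+\varepsilon(|x|^2+|\Pi u|^2).$$

Inequality (4.1) with $v=\Pi u$ shows that $\Phi\ge0$ near the origin. Since $p(0)=0$, we also have $|\nabla_z^2\Phi|\le3\varepsilon$ near the origin. Moreover $\Phi(t,0,s\nu)=f(t,s)$.

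For small $\delta$, apply Lemma 2 with $M=\varepsilon^{-1/2}$, base point $(0,\dot\sigma\nu)$ and increment $(h,\dot h-\dot\sigma\nu)$. By (3.7),

$$|\Phi[h]-f(t,\dot\sigma)|\le C\sqrt\varepsilon\,\big(f(t,\dot\sigma)+|h|^2+|w|^2\big).$$

Now $P\dot h\cdot\dot h=p(\nu\cdot\dot h)^2+Pw\cdot w$, and $\varepsilon$ is arbitrary. Therefore

$$I(h)=\int\big(f(t,\dot\sigma)+\tfrac12Pw\cdot w+Bh\cdot\dot h+\tfrac12Rh\cdot h\big)\,dt+o(N). \tag{3.9}$$

*Step 3: the quadratic terms.* This step is a form of Goh's transformation [9]. With $S=B-B^T$,

$$\int Bh\cdot\dot h\,dt=\tfrac12\int(Sh\cdot\dot h-\dot Bh\cdot h)\,dt .$$

Insert $h=\sigma\nu+y$ and integrate the term $Sy\cdot\frac d{dt}(\sigma\nu)$ by parts. Using (3.7), (3.8) and $\psi\cdot\nu=0$, we find

$$\begin{aligned}\int Sh\cdot\dot h\,dt&=\int(\sigma^2\psi\cdot\dot\nu+2\sigma\psi\cdot\dot y)\,dt+o(N)\\&=\int(2\sigma\psi\cdot w-\sigma^2\psi\cdot\dot\nu)\,dt+o(N).\end{aligned}$$

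Put $\hat w=w+\sigma P^\dagger\psi\in\nu^\perp$. Completing the square in (3.9) gives

$$I(h)=\int\big(f(t,\dot\sigma)+\tfrac12P\hat w\cdot\hat w+\tfrac12G(0)\sigma^2\big)\,dt+o(N). \tag{3.10}$$

*Step 4: sufficiency.* In both cases of Step 1,

$$\int f(t,\dot\sigma)\,dt\ge(\mu-o(1))\int\sigma^2\,dt .$$

Assume (2.2), and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\mu+\frac12G(0)>0$. Apply the last inequality to the fraction $1-\varepsilon$ of the first term in (3.10). Since $P$ is uniformly positive on $\nu^\perp$, we get $I(h)\ge cN(h)$ for small $\delta$.

Lemma 4, applied to $s\mapsto f(t,\pm s)$ with $m=2j+2$, gives $f(t,s)\ge c\,p(t)s^2$ near the origin. By (3.7) and (3.8) it follows that $\gamma(h)\le CN(h)$. This proves $(L)^*_0$.

*Step 5: necessity.* Assume $(L)^*_0$ with constant $c$. It then holds with the same $c$ for all smaller $\delta$. Fix $Z$ as in (2.1), a small $\delta$, and a smooth cutoff $\chi$ supported in $(-\delta,\delta)$ and equal to $1$ near $0$. For small $\lambda>0$ put

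$$\sigma_\lambda(t)=\lambda^{j+1}Z(t/\lambda^j),\qquad Y_\lambda(t)=-\int_{-\infty}^t\sigma_\lambda(\dot\nu+P^\dagger\psi)\,ds,$$

$$h_\lambda=\sigma_\lambda\nu+\chi\Pi Y_\lambda .$$

If $\tau=b$, start the integral at $+\infty$ instead. Then $h_\lambda\to0$ in $V$ and $\nu\cdot h_\lambda=\sigma_\lambda$.

For $h=h_\lambda$, a direct computation gives $\hat w=\Pi\big(\frac d{dt}(\chi\Pi)\big)Y_\lambda$. The support of $\sigma_\lambda$ shrinks to a point, so

$$\|Y_\lambda\|_\infty\le C\|\sigma_\lambda\|_1=o(\|\sigma_\lambda\|_2)\qquad(\lambda\to0).$$

By (3.6),

$$\frac{\int f(t,\dot\sigma_\lambda)\,dt}{\|\sigma_\lambda\|_2^2}\longrightarrow\frac{\int F(t,\dot Z)\,dt}{\int Z^2\,dt}.$$

Consequently the upper limit of $N(h_\lambda)/\|\sigma_\lambda\|_2^2$ is bounded independently of $\delta$. Divide (3.10) by $\|\sigma_\lambda\|_2^2$ and use $I(h_\lambda)\ge c\|\sigma_\lambda\|_2^2$. Letting first $\lambda\to0$ and then $\delta\to0$, we obtain

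$$c\le\frac{\int F(t,\dot Z)\,dt}{\int Z^2\,dt}+\tfrac12G(0).$$

Taking the infimum over $Z$ gives (2.2). ∎

*Proof of the Corollary.* By Lemma 5, all of Theorem 2 applies and $(D)$ holds. Where $P(\tau)$ is invertible, $(L)^*_\tau$ holds by Section 3.3. At the other points, analyticity and strict convexity give $(S_\tau)$, after a smooth extension of $\tilde x$ beyond $[a,b]$. Theorem 4 completes the proof. ∎

## 4. Appendix

We prove here the pointwise estimates used above. The first is a form of Glaeser's inequality [8].

**Lemma 2.** *Let $M\ge1$. Suppose that $\varphi$ is $C^2$, with $\varphi\ge0$ and $|\nabla^2\varphi|\le\Lambda$ on the segment $[z-Mw,z+Mw]$. Then*

$$|\varphi(z+w)-\varphi(z)|\le\varphi(z)/M+M\Lambda|w|^2 .$$

*Proof.* From

$$0\le\varphi(z\pm Mw)\le\varphi(z)\pm M\nabla\varphi(z)\cdot w+\tfrac12\Lambda M^2|w|^2$$

we get $|\nabla\varphi(z)\cdot w|\le\varphi(z)/M+\frac12\Lambda M|w|^2$. The Taylor remainder for $\varphi(z+w)$ is at most $\frac12\Lambda|w|^2$ in absolute value. ∎

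**Lemma 3.** *Under $(H_c)$, for a.e. $t$, $|z|<\varepsilon_0$ and $|v|\le|u|$,*

$$\rho(t,z)\ge-\tfrac12P(u-v)\cdot(u-v)-C|z|(|x|^2+|v|^2). \tag{4.1}$$

*Conditions $(L)$ and $(T)$ hold. If in addition $\ell(t,0,u)\ge cPu\cdot u$ for small $u$, uniformly in $t$, then $(D)$ holds.*

*Proof.* Convexity gives $(L)$ and

$$\ell(t,x,u)\ge\ell(t,x,v)+\ell_u(t,x,v)\cdot(u-v).$$

Since the Hessian is Lipschitz, replacing $\ell$ by $q$ on the right causes an error of at most $C|z|(|x|^2+|v|^2)$. After this replacement the right side equals $q(t,x,u)-\frac12P(u-v)\cdot(u-v)$. This proves (4.1).

The choice $v=0$ gives the first part of $(T)$. For the second, let $v$ be the orthogonal projection of $u$ onto the range of $P(t)$. Then $P(u-v)=0$ and $|v|^2\le C(t)Pu\cdot u$, so $\rho\ge-C'(t)|z|g$.

Finally, (4.1) with $v=0$ shows that $\varphi=\rho+\frac12Pu\cdot u+C\varepsilon_0|x|^2$ is nonnegative. Its Hessian is bounded, and $\varphi(t,0,u)=\ell(t,0,u)$. Lemma 2 with $M=2$ gives $\varphi(t,x,u)\ge\frac12\ell(t,0,u)-C|x|^2$ on a smaller ball. This yields $(D)$. ∎

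**Lemma 4.** *Given an integer $m\ge2$ and $d,K>0$, there are $\theta,s_0>0$ with the following property. Let $\varphi$ be convex on $[0,s_1]$, where $s_1\le s_0$, and suppose that*

$$\Big|\varphi(s)-\sum_{i=2}^ma_is^i\Big|\le Ks^{m+1}\ \text{ on }[0,s_1],\qquad \sum_{i=2}^m|a_i|\ge d .$$

*Then $\varphi(s)\ge\theta|a_2|s^2$ on $[0,s_1]$.*

*Proof.* Since $\varphi(0)=\varphi'(0)=0$, the function $\varphi$ is nonnegative and nondecreasing. All norms on the polynomials of degree at most $m$ are equivalent. After rescaling $[0,s]$ to $[0,1]$, this gives $c_m>0$ with

$$\varphi(s)=\max_{[0,s]}|\varphi|\ge c_m\sum|a_i|s^i-Ks^{m+1}.$$

For $s\le1$ the sum is at least $ds^m$. Take $s_0=\min\{1,c_md/(2K)\}$ and $\theta=c_m/2$. ∎

**Lemma 5.** *(i) Conditions $(H)$, $(U)$ and $(L)'$ imply $(D)$. Together with $(W)'$ they imply $(W)^*$.*

*(ii) Assumption $(A)$ implies $(H_c)$, $(L)$, $(T)$, $(D)$ and $(W)^*$.*

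*Proof.* In case (i), $\rho=o(|z|^2)$ uniformly in $t$. This gives $(D)$, and also $\ell(t,0,u)\ge c|u|^2$ for small $u$.

In case (ii), the points $(t,\tilde x(t),\dot{\tilde x}(t))$ lie in a compact set $\mathcal K$. This gives $(H_c)$, and hence $(L)$ and $(T)$. Let $(t,y,v)\in\mathcal K$ and $|\nu|=1$. The analytic function $s\mapsto L(t,y,v+s\nu)$ is not affine, so one of its Taylor coefficients $a_i$ with $i\ge2$ is nonzero. By compactness, $\sum_{i=2}^m|a_i|\ge d$ for some $m$ and $d>0$ independent of $(t,y,v,\nu)$. Lemmas 4 and 3 now give $(D)$. Convexity gives $(W)'$.

It remains to derive $(W)^*$ from $(W)'$. In both cases, for each small $s>0$, the function $\ell(t,0,v)$ has a positive lower bound on $|v|=s$ that is independent of $t$. In case (ii) this follows from strict convexity and compactness. Since $e(t,x,v)\ge\ell(t,0,v)-C|x|$, the same is true of $e(t,x,v)$ for small $x$.

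For $\lambda\ge1$, condition $(W)'$ gives

$$\begin{aligned}e(t,x,\lambda v)&\ge e(t,x,v)+(\lambda-1)e_u(t,x,v)\cdot v,\\ 0=e(t,x,0)&\ge e(t,x,v)-e_u(t,x,v)\cdot v .\end{aligned}$$

Hence $e(t,x,\lambda v)\ge\lambda e(t,x,v)$, which proves $(W)^*$. ∎

## 5. Examples

**Example 1.** Let $U$ be a polynomial. On $[-1,1]$ consider

$$L(t,x,u)=u^4+12t^2x-U(t)\big(x-\tfrac12t^2\big)^2,\qquad \tilde x(t)=\tfrac12t^2 .$$

Conditions $(A)$ and $(E)$ hold. Since $P=12t^2$, Theorem 1 does not apply. We have

$$\ell=F(t,u)-U(t)x^2,\qquad F(t,u)=6t^2u^2+4tu^3+u^4,\qquad G=-2U .$$

Write $\mu=\mu(0)$. By the Corollary, (c) holds exactly when $(J)^*$ holds and $U(0)<\mu$. Theorem 4 gives $\frac12\le\mu\le\frac32$.

First take $U=6k^2t^2$ with $k\ge0$, so that $U(0)<\mu$. Since $th$ vanishes at $-1$, $0$ and $1$,

$$\int t^2\dot h^2\,dt=\int\Big(\frac{d}{dt}(th)\Big)^2dt\ge\pi^2\int t^2h^2\,dt,$$

with equality for $h=\sin(\pi t)/t$. Together with Hardy's inequality, this gives $(J)^*$ for $k<\pi$. Thus $\tilde x$ is a strict strong local minimum for $k<\pi$. For $k>\pi$ the second variation takes negative values, and $\tilde x$ is not a weak local minimum.

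Next we show that $\mu<\frac32$. For $r>\frac12$, let $Z$ be the even function with

$$Z(t)=\tfrac73-\tfrac43t^{3/2}\quad(0\le t\le1),\qquad Z(t)=t^{-r}\quad(t\ge1).$$

Then $\int_0^1F(t,\dot Z)\,dt=\frac{46}{21}$ and $\int_0^1Z^2\,dt=\frac{17}5$, while

$$\int_1^\infty\big(F(t,\dot Z)-\tfrac32Z^2\big)\,dt=3\big(r+\tfrac12\big)-\frac{4r^3}{3r+1}+\frac{r^4}{4r+3}.$$

As $r\downarrow\frac12$, the integral of $F(t,\dot Z)-\frac32Z^2$ over $(0,\infty)$ therefore tends to

$$\frac{46}{21}-\frac{51}{10}+\frac{45}{16}=-\frac{163}{1680}<0 .$$

The negative half-line contributes the same amount. Fix $r$ close to $\frac12$, and replace $Z$ by $\max\{Z-Z(T),0\}$ with $T$ large. This function is admissible in (2.1), and it proves that $\mu<\frac32$.

Now take $U\equiv\lambda$ with $\mu<\lambda<\frac32$. Hardy's inequality gives $Q\ge c\gamma$ on $V$. Choose an admissible $Z$ with $\int F(t,\dot Z)<\lambda\int Z^2$, and put $h_\varepsilon=\varepsilon^2Z(t/\varepsilon)$. Then $h_\varepsilon\to0$ in $V$, and

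$$I(h_\varepsilon)=\varepsilon^5\int\big(F(t,\dot Z)-\lambda Z^2\big)\,dt<0 .$$

So the Lagrangian is polynomial, strictly convex and superlinear in $u$, and the second variation is coercive in its natural weighted norm, yet $\tilde x$ is not a weak local minimum. In particular, $(L)^*$ does not follow from the other conditions of Theorem 2.

**Example 2.** On $[0,1]$, with $n=2$ and $\tilde x=0$, let

$$L=u_1^2+(u_1-u_2^2)^2-\lambda x_1^2+x_2^2,\qquad \tfrac32\pi^2<\lambda<2\pi^2 .$$

Conditions $(H)$, $(E)$, $(L)$ and $(W)^*$ hold. Condition $(J)^*$ holds because $Q=\int(2\dot h_1^2-\lambda h_1^2+h_2^2)$. Condition $(L)^*$ follows from $L\ge u_1^2-\lambda x_1^2+x_2^2$.

Take $h_1=\varepsilon\sin\pi t$ and $\dot h_2=\pm\max\{\dot h_1,0\}^{1/2}$. Alternate the sign so that $h_2$ has zero endpoints and $\|h_2\|_\infty\le\varepsilon^2$. For small $\varepsilon$,

$$I(h)\le\varepsilon^2\big(\tfrac34\pi^2-\tfrac12\lambda\big)+\varepsilon^4<0 .$$

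Hence Theorem 2 fails without $(T)$.

**Example 3.** With $n=2$ and $\tilde x=0$, let $L=|x|^2+x_1^2u_2$. Then $(H_c)$ and (b) hold. Condition $(W)'$ holds because $E\equiv0$.

There are arbitrarily small loops through the origin with $\oint x_1^2\,dx_2<0$. Running around such a loop sufficiently many times makes $J$ negative. Thus $\tilde x$ is not a strong local minimum, and $(W)'$ cannot replace $(W)^*$ once $(L)'$ is dropped.
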